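# BELOW d² HEADS: THE HEAD COMPLEXITY OF SHEAF DIFFUSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A sheaf diffusion layer with stalk dimension $d$ is known to be a sum of $d^2$ attention-like heads, and of $d$ heads when its restriction maps are diagonal. We determine how many heads non-diagonal sheaves need. We let a head read and write along directions chosen separately in each stalk, and we allow an error $\varepsilon$ in operator norm. For fixed $\varepsilon$, normalized diffusion with arbitrary restriction maps, on any directed hypergraph, then needs only $d^{3/2}\operatorname{polylog}d$ heads. The exponent $3/2$ is optimal. More precisely, the worst-case count is $\min\{d^2,d^{3/2}/\varepsilon\}$ up to a factor $d^{o(1)}$ for general restriction maps, and $\Theta(\min\{d^2,d/\varepsilon^2\})$ for orthogonal ones. The bounds do not depend on the number of nodes, the degrees, the hyperedge sizes or the charge. Both relaxations are necessary: with only one of them, the worst case is exactly $d^2$.

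## 1 Introduction and Previous Works

Sheaf Neural Networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) replace the scalar edge weights of graph diffusion by $d\times d$ matrices built from restriction maps. They have been carried over to hypergraphs (Duta et al., 2023) and to directed hypergraphs (Mule et al., 2026). The restriction maps are usually taken from one of three families: diagonal, orthogonal or general.

Multi-head attention (MHA; Vaswani et al., 2017) also produces matrix-valued interactions, by adding several heads with scalar weights. Hajij et al. (2025) treat both mechanisms through copresheaves, and Bourgerie et al. (2026) compare the stalk dimension informally with the number of heads. Lin et al. (2026) show that MHA is one step of a connection walk. For convolution, the number of heads needed to simulate a layer was studied by Cordonnier et al. (2020) and Li et al. (2021).

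The closest work is the SheaFormer paper (Anonymous, 2027). Its Theorem 1 writes the linear sheaf layer as a sum of $d^2$ heads, one for each pair of stalk coordinates. For diagonal restriction maps only $d$ of them survive. We know of no better count for the other two families, and of no corresponding lower bound. Spectral sparsification of sheaves (Hansen & Ghrist, 2019) and of sums of positive semidefinite matrices (Batson et al., 2012; de Carli Silva et al., 2016) addresses a different quantity, the number of edges or summands.

We prove the following results.

1. Arbitrary restriction maps need $d^{3/2+o(1)}/\varepsilon$ heads, and orthogonal or well-conditioned maps need $O(d/\varepsilon^2)$. At fixed accuracy, the linear count of the diagonal case thus extends to all orthogonal sheaves (Theorem 1).
2. Until they reach $d^2$, these bounds are tight, the first up to $d^{o(1)}$ and the second up to a constant. The lower bounds already hold on graphs (Theorem 1).
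3. The count $d^2$ cannot be lowered by even one head if the decomposition must be exact, or if all nodes must share their value and output maps (Proposition 1). On sparse graphs, however, $O(d)$ heads give an exact decomposition (Proposition 2).

The proofs borrow four ideas. The first is sparsification through the solution of the Kadison–Singer problem (Marcus et al., 2015; see Paschalidis & Zhuang, 2023), which we use in the form of Kyng et al. (2020). The second is the construction of induced matchings from lattice points on a sphere (Behrend, 1946; Ruzsa & Szemerédi, 1978; Fischer et al., 2002). The third is majority colouring (Girão et al., 2017; Knox & Šámal, 2018). The fourth is the counting of sign patterns (Warren, 1968), used for rank lower bounds by Alon et al. (1985).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_p$ for a standard basis vector. The symbol $\log$ denotes the base-2 logarithm.

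**Directed sheaf hypergraph diffusion.** Consider a directed hypergraph with node set $V$, $|V|=n$, and let $\delta_e=|e|$. Each incidence $i\lhd e$ carries a restriction map $F_{i\lhd e}\in\mathbb R^{d\times d}$ and a phase $S^{(q)}_{i\lhd e}$ of modulus one. All phases equal $1$ when the charge $q$ is zero. We assume $D_i=\sum_{e\ni i}F_{i\lhd e}^\top F_{i\lhd e}\succ0$ and put $G_{ie}=S^{(q)}_{i\lhd e}F_{i\lhd e}D_i^{-1/2}$. The normalized diffusion operator $Q\in\mathbb C^{nd\times nd}$ of Mule et al. (2026) has blocks

$$Q_{ij}=\sum_{e\ni i,j}\frac1{\delta_e}G_{ie}^*G_{je},\qquad\text{where}\quad\sum_{e\ni i}G_{ie}^*G_{ie}=I_d. \tag{1}$$

We write $i\sim j$ if some hyperedge contains both nodes, so that $i\sim i$. An operator is *supported on the topology* if its $(i,j)$ block vanishes unless $i\sim j$. The linear part of the sheaf layer is

$$Z=Q(I_n\otimes W_1)XW_2,\qquad X\in\mathbb C^{nd\times c},\quad W_1\in\mathbb C^{d\times d},\quad W_2\in\mathbb C^{c\times c'}. \tag{2}$$

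**The stream-major decomposition.** Let $\widehat X\in\mathbb C^{n\times dc}$ have as its $i$-th row the row-wise vectorization of $X_i\in\mathbb C^{d\times c}$, and let $Q^{ps}_{ij}=(Q_{ij})_{ps}$. Theorem 1 of Anonymous (2027) gives

$$\widehat Z=\sum_{p,s=1}^dQ^{ps}\widehat XW^s_{\rm val}W^p_{\rm out},\qquad W^s_{\rm val}=(W_1^\top\mathbf e_s)\otimes I_c,\quad W^p_{\rm out}=\mathbf e_p^\top\otimes W_2. \tag{3}$$

## 3 Sheaf Diffusion with Subquadratically Many Heads

This section defines the head count and states the results. The proofs are collected in Appendix B.

**Heads in local frames.** A term of Eq. 3 reads one direction of each stalk, propagates it with scalar weights, and writes it along one direction. A sheaf does not identify the stalks of different nodes, so it is natural to choose these directions node by node.

**Definition 1.** A *head* is an operator with blocks $A_{ij}u_iv_j^*$, where $u_i,v_j\in\mathbb C^d$ and the *node operator* $A\in\mathbb C^{n\times n}$ satisfies $A_{ij}=0$ unless $i\sim j$. The head is *shared* if $u_i$ and $v_j$ do not depend on the node. We let $h_\varepsilon(Q)$ be the least number of heads whose sum $\widetilde Q$ satisfies $\|Q-\widetilde Q\|\le\varepsilon$.

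This number is unchanged by orthogonal changes of basis in the individual stalks. We write $H_{\rm diag}(d,\varepsilon)$, $H_{\rm orth}(d,\varepsilon)$ and $H_{\rm gen}(d,\varepsilon)$ for its maximum over all directed hypergraphs, all charges and all restriction maps in the respective family.

**Value and output maps.** Suppose $\widetilde Q$ is a sum of $H$ heads with $\|Q-\widetilde Q\|\le\varepsilon$. Let $Z'$ be the output of Eq. 2 with $\widetilde Q$ in place of $Q$. Vectorizing $u_i^h(v_j^h)^*W_1X_jW_2$ by rows gives

$$\widehat Z'_i=\sum_{h=1}^H\sum_{j\sim i}A^h_{ij}\widehat X_jW^h_{{\rm val},j}W^h_{{\rm out},i},\qquad W^h_{{\rm val},j}=\big(W_1^\top\overline{v^h_j}\big)\otimes I_c,\quad W^h_{{\rm out},i}=(u_i^h)^\top\otimes W_2. \tag{4}$$

Moreover, $\|Z-Z'\|_F\le\varepsilon\|W_1\|\|W_2\|\|X\|_F$ for all $X$, $W_1$ and $W_2$. The heads have the same width $c$ and the same Kronecker structure as those of Eq. 3, which is the shared case with $\varepsilon=0$ and $H=d^2$.

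At the cost of a factor of three, the node operators can be made masked softmax matrices. Let $\omega$ be a primitive cube root of unity. Since $1+\omega+\omega^2=0$, we can write $A=A_0+\omega A_1+\omega^2A_2$ with each $A_t$ positive on the pairs $i\sim j$ and zero elsewhere. The row sums and the powers of $\omega$ are then absorbed into the vectors $u_i$. No query–key form is imposed on the logits.

**Toward fewer heads.** Definition 1 allows both local frames and an error. Neither helps without the other.

**Proposition 1.** *Let $d\ge2$.*

*(a) For every $0\le\varepsilon<1/4$, some orthogonal sheaf on a graph needs $d^2$ shared heads to reach error $\varepsilon$.*

*(b) $H_{\rm orth}(d,0)=H_{\rm gen}(d,0)=d^2$.*

Together, they lower the exponent.

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following hold for all $d\ge2$ and $0<\varepsilon\le1/6$.*

*(a) General restriction maps. If $0<\gamma\le1/2$ and $\varepsilon\ge d^{\gamma-1/2}$, then*

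$$H_{\rm gen}(d,\varepsilon)\le\frac{d^{3/2}}{\varepsilon}(\log2d)^{C/\gamma}. \tag{5}$$

*Without this condition on $\varepsilon$,*

$$H_{\rm gen}(d,\varepsilon)\ge c_0\min\Big\{d^2,\ \frac{d^{3/2}}{\varepsilon\sqrt{\log d}}\Big\}. \tag{6}$$

*(b) Orthogonal restriction maps.*

$$c_0\min\Big\{d^2,\frac d{\varepsilon^2}\Big\}\le H_{\rm orth}(d,\varepsilon)\le\min\Big\{d^2,\frac{576\,d}{\varepsilon^2}\Big\}. \tag{7}$$

*More generally, $h_\varepsilon(Q)\le576\,\kappa^4d/\varepsilon^2$ whenever all restriction maps are invertible with condition number at most $\kappa$.*

If $\varepsilon<d^{\gamma-1/2}$, then $d^2\le d^\gamma\cdot d^{3/2}/\varepsilon$. Taking $\gamma=\sqrt{\log\log d/\log d}$ therefore determines $H_{\rm gen}$ up to $d^{o(1)}$, uniformly in $\varepsilon$. Table 1 collects the results.

*Table 1: Worst-case number of heads. The upper bounds $d$ and $d^2$ are due to Anonymous (2027).*

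| Restriction maps | Shared, $\varepsilon<1/4$ | Local frames, $\varepsilon=0$ | Local frames, $0<\varepsilon\le1/6$ |
|---|---|---|---|
| Diagonal | $d$ | $d$ | $d$ |
| Orthogonal | $d^2$ | $d^2$ | $\Theta(\min\{d^2,d/\varepsilon^2\})$ |
| General | $d^2$ | $d^2$ | $\min\{d^2,d^{3/2}/\varepsilon\}\cdot d^{\pm o(1)}$ |

**Sparse graphs.** On sparse graphs no error is needed.

**Proposition 2.** *Consider a graph whose underlying simple graph can be oriented with out-degrees at most $\alpha$, where $\alpha\ge1$ is an integer. Every sheaf on it satisfies $h_0(Q)\le(2\alpha+1)d$. Some orthogonal sheaf on such a graph satisfies $h_0(Q)\ge c_0d\min\{d,\alpha\}$.*

In particular, $3d$ heads represent every sheaf on a forest exactly, and $7d$ heads suffice on planar graphs.

## 4 Constructing the Heads

**Selection heads.** The simplest head lets each node copy one stalk coordinate from one neighbour.

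**Lemma 1.** *Let $\Omega$ be supported on the topology. Suppose that, for every $i\in V$ and $p\in[d]$, at most $t$ nodes $j$ satisfy $\Omega_{ij}\mathbf e_p\ne0$. Then $\Omega$ is a sum of at most $td$ heads.*

**Sparsification with quotas.** We next reduce $Q$ to few rank-one terms. We need to bound the number of terms at each node, and not only their total number.

**Lemma 2.** *Let $(x_\rho,y_\rho)$ be finitely many pairs of vectors with $\sum_\rho x_\rho x_\rho^*\preceq I$ and $\sum_\rho y_\rho y_\rho^*\preceq I$. Put $w_\rho=\max\{\|x_\rho\|^2,\|y_\rho\|^2\}$. Suppose the indices are partitioned into classes, each with $\sum w_\rho\le W$, where $W\ge1$. For every $0<\varepsilon\le1$ there are weights $\xi_\rho\ge0$, with at most $288W/\varepsilon^2$ nonzero weights in each class, such that*

$$\Big\|\sum_\rho(\xi_\rho-1)x_\rho y_\rho^*\Big\|\le\varepsilon,\qquad\sum_\rho\xi_\rho x_\rho x_\rho^*\preceq2I,\qquad\sum_\rho\xi_\rho y_\rho y_\rho^*\preceq2I.$$

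These two lemmas settle the well-conditioned case, where one factor of each term can be a coordinate vector. In general, a node must collect $O(d/\varepsilon^2)$ arbitrary linear functionals of neighbouring stalks. Lemma 1 would spend $d$ heads on each neighbour involved, which gives no saving.

**Fourier heads.** The saving comes from serving many neighbours with the same heads, so that the unwanted cross terms cancel. For $\mathcal R\subseteq V\times V$, we call the pairs with first entry $i$ the $i$-th *row* of $\mathcal R$.

**Lemma 3.** *Let $\mathcal R$ be a set of pairs $(i,j)$ with $i\sim j$. Let $\Omega_{ij}=x_{ij}y_{ij}^*$ on $\mathcal R$, with $x_{ij},y_{ij}\in\mathbb C^d$, and let $\Omega_{ij}=0$ elsewhere. Suppose $V$ is coloured with $s$ colours so that, within each row of $\mathcal R$, the nodes $j$ have distinct colours. Then, for every integer $K\ge1$, the operator $\Omega$ is exactly a sum of at most*

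$$\big(d+s^{1+1/K}\big)\big(\lceil\log s\rceil+4\big)^{8K}$$

*heads.*

The heads are indexed by the characters of an abelian group, as in the embedding of bilinear maps into group algebras by Cohn & Umans (2003). The cancellation is the induced-matching property of a Ruzsa–Szemerédi graph. Birk et al. (1993) and Alon et al. (2012) use this property to avoid interference on a shared channel.

**Colouring the senders.** A colouring as in Lemma 3 may require a number of colours that grows with $n$. However, few colours always suffice for half of the weight of each column. A pair $(i,j)\in\mathcal R$ *collides* if there is $(i,l)\in\mathcal R$ with $l\ne j$ of the same colour as $j$.

**Lemma 4.** *Let $\mathcal R\subseteq V\times V$ have at most $r$ pairs in each row, with weights $w_{ij}\ge0$. There is a colouring with $4r$ colours such that, for every $j$, the colliding pairs $(i,j)$ have total weight at most $\frac12\sum_iw_{ij}$.*

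**The exponent 3/2.** After sparsification, each node is responsible for at most $r^2$ terms, where $r=O(\sqrt d/\varepsilon)$. At most $r$ neighbours contribute more than $r$ terms each, and Lemma 1 serves them with $rd$ heads. The other terms split into $r$ families with one term per neighbour. Lemmas 3 and 4 serve each family with $d^{1+o(1)}$ heads. The hard instance for Eq. 6 lies where these two costs balance: a node has about $r$ neighbours, and each is attached through a block of rank about $r$.

## 5 Conclusions

At any fixed accuracy $0<\varepsilon\le1/6$, diagonal and orthogonal sheaves need linearly many heads in local frames, while general sheaves need $d^{3/2}$ up to logarithmic factors. Exact decompositions and shared heads both require $d^2$ in the worst case.

These are statements about representation. The node operators and local frames depend on the whole sheaf, and hence on the features when the restriction maps are learned. We do not show that a local generator can learn them. The constants in Theorem 1 are large, so its gain is asymptotic in $d$, and we claim no speed-up at current stalk dimensions. The subpolynomial gap between Eqs. 5 and 6 remains open.

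## Reproducibility Statement

The paper contains no experiments. Appendix A states the two external theorems on which the proofs rely, and Appendix B proves all the results.

## A External Results

**Fact 1** (Kyng et al., 2020, Theorem 1.4). *Let $\xi_\rho$ be finitely many independent real random variables with finite support, and let $z_\rho$ be complex vectors. Put $\sigma^2=\|\sum_\rho\operatorname{Var}[\xi_\rho](z_\rho z_\rho^*)^2\|$. Some outcome satisfies $\|\sum_\rho(\xi_\rho-\mathbb E\xi_\rho)z_\rho z_\rho^*\|\le4\sigma$.*

**Fact 2** (Warren, 1968; in this form, Goldberg & Jerrum, 1995). *A list of $M$ real polynomials of degree at most $\Delta$ in $\nu\le M$ variables takes at most $(8\mathrm e\Delta M/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.*

## B Proofs

We use three observations throughout.

- The adjoint of a head is a head.
- For $\varepsilon<1/2$, all three worst-case counts are at least $d$. Indeed, a single edge with identity restriction maps has $Q_{ii}=I_d/2$, while each block of a sum of $H$ heads has rank at most $H$.
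- The worst-case counts are nondecreasing in $d$. Replacing each $F_{i\lhd e}$ by $F_{i\lhd e}\oplus I$ keeps the old operator as a principal submatrix, and heads restrict to heads.

All lower bounds use graphs with charge zero.

### B.1 The constructions

**Proof of Lemma 1.** Use one head for each $p\in[d]$ and each positive integer $\tau\le t$. Set $v_j=\mathbf e_p$ for all $j$. If $j$ is the $\tau$-th node with $\Omega_{ij}\mathbf e_p\ne0$, set $A_{ij}=1$ and $u_i=\Omega_{ij}\mathbf e_p$. All other entries of $A$ are zero. The blocks of these heads add up to $\sum_p\Omega_{ij}\mathbf e_p\mathbf e_p^*=\Omega_{ij}$. □

**Proof of Lemma 2.** Give weight zero to the indices with $w_\rho=0$ and discard them. Append one coordinate for each class, and define

$$z_\rho=\Big(x_\rho,\ y_\rho,\ \sqrt{w_\rho/W}\,\mathbf e_{\operatorname{class}(\rho)}\Big).$$

Then $\|z_\rho\|^2\le3w_\rho$. Each of the three diagonal blocks of $\sum_\rho z_\rho z_\rho^*$ is at most $I$, so $\sum_\rho z_\rho z_\rho^*\preceq3I$.

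Let $\eta=\varepsilon^2/144$ and $\pi_\rho=\min\{1,w_\rho/\eta\}$. Independently, let $\xi_\rho$ equal $1/\pi_\rho$ with probability $\pi_\rho$, and $0$ otherwise. Then $\mathbb E\xi_\rho=1$ and $\operatorname{Var}[\xi_\rho]=1/\pi_\rho-1\le\eta/w_\rho$. Hence $\sigma^2\le3\eta\|\sum_\rho z_\rho z_\rho^*\|\le9\eta$. Fact 1 gives an outcome with

$$\Big\|\sum_\rho(\xi_\rho-1)z_\rho z_\rho^*\Big\|\le12\sqrt\eta=\varepsilon.$$

Passing to blocks yields the three stated inequalities. The diagonal entry belonging to a class yields $\sum\xi_\rho w_\rho\le2W$ over that class. Every nonzero weight satisfies $\xi_\rho w_\rho\ge\eta$. A class therefore has at most $2W/\eta=288W/\varepsilon^2$ nonzero weights. □

**Proof of Lemma 3.** *Step 1: the group.* Put $\lambda=\lceil\log s\rceil+4$ and $m=\lambda^K$. Let $\ell\ge3$ be the least integer with $m^{\ell-3}\ge s$. Then $\ell+1\le\lambda\le m$ and $m^\ell\le sm^4$.

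The squared norm takes at most $\ell m^2\le m^3$ values on $\{0,\dots,m-1\}^\ell$. Some sphere centred at the origin thus contains at least $s$ of these points. We identify the colours with $s$ such points.

Let $d_0=\lceil(\ell m)^\ell/m^3\rceil$. For each colour $a$, the pigeonhole principle gives a set $B_a\subseteq\{0,\dots,\ell m-1\}^\ell$ of size $d_0$ on which $\langle a,\cdot\rangle$ is constant modulo $m^3$. Let $\Gamma=(\mathbb Z/(\ell+1)m\mathbb Z)^\ell$. We claim that, for colours $a,a'$ and for $b,b'\in B_a$,

$$a'+b=a+b'\ \text{ in }\Gamma\quad\Longrightarrow\quad a'=a\ \text{ and }\ b=b'. \tag{8}$$

Both sums have coordinates in $[0,(\ell+1)m)$, so they are equal in $\mathbb Z^\ell$. Since $\|a\|=\|a'\|$,

$$\tfrac12\|a-a'\|^2=\langle a,a-a'\rangle=\langle a,b-b'\rangle\equiv0\pmod{m^3}.$$

The left side lies in $[0,m^3)$, so it is zero. This proves Eq. 8.

*Step 2: the heads.* Split $[d]$ into $\lceil d/d_0\rceil$ sets of size at most $d_0$, and fix one such set $P$. Let $a_j$ be the colour of node $j$, and choose distinct points $b_{j,p}\in B_{a_j}$ for $p\in P$. For each character $\chi$ of $\Gamma$, define

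$$u_i^\chi=\sum_{l:(i,l)\in\mathcal R}\chi(a_l)x_{il},\qquad v_j^\chi=\sum_{p\in P}\overline{\chi(b_{j,p})}\,\mathbf e_p,$$

$$A^\chi_{ij}=\frac1{|\Gamma|}\sum_{p'\in P}(y_{ij}^*\mathbf e_{p'})\,\overline{\chi(a_j+b_{j,p'})}\qquad\text{for }(i,j)\in\mathcal R,$$

and set $A^\chi_{ij}=0$ outside $\mathcal R$. For $(i,j)\in\mathcal R$ and $p\in P$, orthogonality of characters gives

$$\sum_\chi A^\chi_{ij}u_i^\chi(v_j^\chi)^*\mathbf e_p=\sum_{l:(i,l)\in\mathcal R}\ \sum_{p'\in P}x_{il}\,(y_{ij}^*\mathbf e_{p'})\,\mathbf 1[a_l+b_{j,p}=a_j+b_{j,p'}].$$

By Eq. 8, only terms with $a_l=a_j$ and $p'=p$ remain. Colours are distinct within row $i$, so $l=j$, and the sum equals $\Omega_{ij}\mathbf e_p$. For $p\notin P$ the left side is zero. Summing over the sets $P$ therefore gives $\Omega$.

*Step 3: the count.* The number of heads is

$$\lceil d/d_0\rceil\,|\Gamma|\le dm^3(1+1/\ell)^\ell+|\Gamma|\le dm^8+|\Gamma|.$$

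Finally, $|\Gamma|\le(\lambda m)^\ell=(m^\ell)^{1+1/K}\le s^{1+1/K}m^8$, and $m^8=\lambda^{8K}$. □

**Proof of Lemma 4.** We follow the stationary-distribution argument for majority colourings (Knox & Šámal, 2018). We may assume $n\ge2$. Let $w_j=\sum_iw_{ij}$. For $l\ne j$, put

$$P_{jl}=\frac1{rw_j}\sum_{i:\,(i,j),(i,l)\in\mathcal R}w_{ij},$$

with $P_{jl}=0$ if $w_j=0$, and put $P_{jj}=0$. Each row sum is at most $(r-1)/r<1$. Hence there is a stochastic matrix $P'$, entrywise at least $P$, with zero diagonal and positive off-diagonal entries. Let $\pi>0$ be its stationary distribution.

Give each unordered pair $\{j,l\}$ the weight $\pi_jP'_{jl}+\pi_lP'_{lj}$. The pairs containing $j$ have total weight $2\pi_j$. Choose a colouring with $4r$ colours that minimizes the weight of the monochromatic pairs. Recolouring $j$ cannot lower this weight, so the monochromatic pairs containing $j$ weigh at most $2\pi_j/(4r)$. It follows that $\sum_lP_{jl}\le1/(2r)$, where $l$ ranges over the nodes of the same colour as $j$. The colliding pairs $(i,j)$ weigh at most $rw_j$ times this sum, which is at most $w_j/2$. □

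### B.2 The upper bounds of Theorem 1

**Proof for well-conditioned maps.** Let $g_{ie}=\|G_{ie}\|$ and $U_{ie}=G_{ie}/g_{ie}$. Since $D_i\succeq\kappa^{-2}\sum_{e\ni i}\|F_{i\lhd e}\|^2I$, we have $\sum_{e\ni i}g_{ie}^2\le\kappa^2$. Index the terms by $\rho=(e,i,j,p)$ with $i,j\in e$ and $p\in[d]$. If $g_{ie}\ge g_{je}$, put $\rho$ in the class $(\mathrm{row},i,p)$ and set

$$x_\rho=\frac{g_{ie}}{\kappa\sqrt{\delta_e}}\,\mathbf e_i\otimes U_{ie}^*U_{je}\mathbf e_p,\qquad y_\rho=\frac{g_{je}}{\kappa\sqrt{\delta_e}}\,\mathbf e_j\otimes\mathbf e_p.$$

Otherwise, put $\rho$ in the class $(\mathrm{col},j,p)$ and set

$$x_\rho=\frac{g_{ie}}{\kappa\sqrt{\delta_e}}\,\mathbf e_i\otimes\mathbf e_p,\qquad y_\rho=\frac{g_{je}}{\kappa\sqrt{\delta_e}}\,\mathbf e_j\otimes U_{je}^*U_{ie}\mathbf e_p.$$

By Eq. 1, $\sum_\rho x_\rho y_\rho^*=Q/\kappa^2$. The matrix $\sum_\rho x_\rho x_\rho^*$ is block diagonal. Since the $U_{ie}$ are contractions, its $i$-th block has norm at most

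$$\sum_{e\ni i}\sum_{j\in e}\frac{g_{ie}^2}{\kappa^2\delta_e}\le1.$$

The same sum bounds $\sum w_\rho$ over the class $(\mathrm{row},i,p)$. The corresponding bounds for the $y_\rho$ and the column classes follow by symmetry.

Apply Lemma 2 with $W=1$ and accuracy $\varepsilon/\kappa^2$. Then $\kappa^2\sum_\rho\xi_\rho x_\rho y_\rho^*$ is within $\varepsilon$ of $Q$. Its row-class part satisfies the hypothesis of Lemma 1 with $t=288\kappa^4/\varepsilon^2$, and so does the adjoint of its column-class part. This gives at most $576\kappa^4d/\varepsilon^2$ heads. Orthogonal maps have $\kappa=1$, and the bound $d^2$ is Eq. 3. □

**Proof of Eq. 5.** *Step 1: sparsification.* For $\rho=(e,i,j,p)$ with $i,j\in e$ and $p\in[d]$, set

$$x_\rho=\delta_e^{-1/2}\,\mathbf e_i\otimes G_{ie}^*\mathbf e_p,\qquad y_\rho=\delta_e^{-1/2}\,\mathbf e_j\otimes G_{je}^*\mathbf e_p.$$

By Eq. 1, $\sum_\rho x_\rho y_\rho^*=Q$ and $\sum_\rho x_\rho x_\rho^*=\sum_\rho y_\rho y_\rho^*=I$. Put $\rho$ in the class $(\mathrm{row},i)$ if $\|x_\rho\|\ge\|y_\rho\|$, and in the class $(\mathrm{col},j)$ otherwise. Taking traces of diagonal blocks shows that $\sum w_\rho\le d$ on each class.

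Apply Lemma 2 with $W=d$ and accuracy $\varepsilon/2$. Discard the terms of weight zero, and absorb $\sqrt{\xi_\rho}$ into both $x_\rho$ and $y_\rho$. The remaining terms satisfy

$$\Big\|Q-\sum_\rho x_\rho y_\rho^*\Big\|\le\frac\varepsilon2,\qquad\sum_\rho x_\rho x_\rho^*\preceq2I,\qquad\sum_\rho y_\rho y_\rho^*\preceq2I. \tag{9}$$

Each class has at most $r^2$ terms, where $r=\lceil\sqrt{1152\,d}/\varepsilon\rceil\le35\sqrt d/\varepsilon$. We will approximate the sum of the row-class terms within $\varepsilon/4$. The same argument applies to the adjoint of the sum of the column-class terms, so the total error is at most $\varepsilon$.

*Step 2: heavy blocks.* Call a block $(i,j)$ heavy if it contains more than $r$ row-class terms. Each block row has at most $r$ heavy blocks. Lemma 1 represents all of them exactly with at most $rd$ heads.

*Step 3: light blocks.* In each block row, list the other terms so that those in the same block are consecutive. Deal them cyclically into $r$ families. Each family has at most one term per block and at most $r$ terms per block row.

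Process each family in $J=\lceil\log(64d/\varepsilon^2)\rceil$ rounds. In a round, apply Lemma 4 to the pairs $(i,j)$ of the terms still present, with weights $\|y_\rho\|^2$. The non-colliding terms satisfy the hypothesis of Lemma 3 with $s=4r$. Represent them exactly and remove them. For every $j$, the round at least halves the weight of the family in block column $j$.

By Eq. 9, the initial weight in block column $j$, over all families, is at most $2d$. The final weight is thus at most $2d\cdot2^{-J}\le\varepsilon^2/32$. Let $\sum'$ denote the sum over the terms never removed. The matrix $\sum'y_\rho y_\rho^*$ is block diagonal and positive semidefinite, and each block has trace at most $\varepsilon^2/32$. By the Cauchy–Schwarz inequality,

$$\Big\|{\sum}'x_\rho y_\rho^*\Big\|\le\Big\|{\sum}'x_\rho x_\rho^*\Big\|^{1/2}\Big\|{\sum}'y_\rho y_\rho^*\Big\|^{1/2}\le\frac\varepsilon4.$$

We discard these terms.

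*Step 4: the count.* Take $K=\lceil1/\gamma\rceil$ in Lemma 3. The hypothesis on $\varepsilon$ gives $s=4r\le140d^{1-\gamma}$, and hence $s^{1+1/K}\le140^2d$. Each round therefore uses at most $d(\log2d)^{O(1/\gamma)}$ heads. Also $J=O(\log2d)$, because $\varepsilon^{-2}\le d$. The total is at most

$$2rd+2rJd(\log2d)^{O(1/\gamma)}\le\frac{d^{3/2}}\varepsilon(\log2d)^{C/\gamma}.\qquad\square$$

### B.3 The lower bounds of Theorem 1

Both instances are complete bipartite graphs with $k$ *hubs* and $N$ *leaves*. Given a decomposition, we hold the vectors $v_i^h$ of the hubs fixed and bound the number of leaves that can be approximated well.

**Lemma 5.** *Let $m=\lfloor d/2\rfloor\ge4$, let $1\le k\le m$, and let $\varepsilon\ge0$ satisfy $5120k\varepsilon^2\le1$. Some orthogonal sheaf on a complete bipartite graph with $k$ hubs has $h_\varepsilon(Q)\ge km/400$.*

**Proof.** Let $\mathcal S$ be the set of matrices $R\in\{\pm1\}^{m\times m}$ with $\|R\|\le8\sqrt m$. Take a $1/4$-net of the unit sphere with at most $9^m$ points. Then $\|R\|\le2\max x^\top Ry$, where $x$ and $y$ range over the net. By Hoeffding's inequality, a uniform sign matrix lies outside $\mathcal S$ with probability at most $81^m\mathrm e^{-8m}<1/2$. Thus $|\mathcal S|\ge2^{m^2-1}$.

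For $R\in\mathcal S$ and $B=R/(8\sqrt m)$, the Halmos dilation

$$O(R)=\begin{pmatrix}B&(I-BB^\top)^{1/2}\\(I-B^\top B)^{1/2}&-B^\top\end{pmatrix}$$

is orthogonal. If $d$ is odd, we append a diagonal entry $1$. Take one leaf for each $\mathbf R=(R_1,\dots,R_k)\in\mathcal S^k$. With $M=km^2$, we have $N\ge2^{M-k}$. On the edge between $\mathbf R$ and hub $i$, use the restriction map $I$ at the leaf and $O(R_i)$ at the hub. The upper-left $m\times m$ corner of $Q_{\mathbf R,i}$ is then $R_i/(16\sqrt{kNm})$.

Let $\widetilde Q$ be a sum of $H\ge1$ heads within $\varepsilon$ of $Q$. Let $\widetilde{\mathbf R}$ consist of the corresponding corners of $\widetilde Q$, multiplied by $16\sqrt{kNm}$. The corners of $Q-\widetilde Q$ form a submatrix with $km$ columns, so their squared Frobenius norm is at most $km\varepsilon^2$. Therefore

$$\frac1N\sum_{\mathbf R}\|\mathbf R-\widetilde{\mathbf R}\|_F^2\le256k\varepsilon^2M\le\frac M{20}.$$

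At least $N/2$ leaves have squared error at most $M/10$. For these leaves, the signs of $\Re\widetilde{\mathbf R}$, with zero read as $+$, differ from $\mathbf R$ in at most $M/10$ entries.

The $M$ entries of $\Re\widetilde{\mathbf R}$ are quadratic polynomials that do not depend on the leaf. Their variables are the real and imaginary parts of the weights $A^h_{\mathbf R,i}$ and of the first $m$ coordinates of the vectors $u^h_{\mathbf R}$. There are $\nu=2H(k+m)\le4Hm$ variables.

Suppose $\nu\le M/100$. By Fact 2, there are at most $(1600\mathrm e)^{M/100}\le2^{0.13M}$ sign patterns. A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. Hence $2^{M-k-1}\le2^{0.6M}$, which contradicts $k+1\le M/8$. Thus $4Hm>M/100$, as claimed. □

**Proof of the lower bound in Eq. 7.** If $d<8$ or $\varepsilon>1/72$, the bound $H_{\rm orth}\ge d$ suffices. Otherwise, apply Lemma 5 with $k=\min\{m,\lfloor1/(5120\varepsilon^2)\rfloor\}\ge1$. □

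**Proof of Eq. 6.** By monotonicity, we may assume that $d$ is a power of two. Put $b=\lfloor1/(32\varepsilon^2)\rfloor$, so that $b\ge1$ and $b\ge1/(64\varepsilon^2)$. If $b\log d>d$, then $d/\varepsilon^2\ge d^{3/2}/(\varepsilon\sqrt{\log d})$, and Eq. 7 implies the claim. Otherwise, let $r$ be the power of two with

$$\tfrac12\sqrt{bd\log d}<r\le\sqrt{bd\log d}\le d.$$

Put $k=bd/r\le d^2$ and $M=krd=bd^2$.

*Step 1: the sheaf.* Split the stalk coordinates into $d/r$ groups of size $r$, and assign $b$ hubs to each group. Let $E_i\in\mathbb R^{d\times r}$ be the coordinate embedding of the group of hub $i$. Take one leaf for each tuple $\mathbf R=(R_1,\dots,R_k)$ with $R_i\in\{\pm1\}^{r\times d}$, so that $N=2^M$. On the edge between $\mathbf R$ and $i$, use $E_iE_i^\top$ at the leaf and $E_iR_i$ at the hub. The degree matrices are $bI$ at the leaves and $NrI$ at the hubs. Hence

$$Q_{\mathbf R,i}=\frac{E_iR_i}{2\sqrt{bNr}}.$$

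Write $T_{\mathbf R}=[E_1R_1\ \cdots\ E_kR_k]\in\mathbb R^{d\times kd}$. Then $\|T_{\mathbf R}\|_F^2=M$.

*Step 2: eliminating the output vectors.* Take a decomposition $\widetilde Q$ with $H=h_\varepsilon(Q)$ heads, so that $1\le H\le d^2$. Let $\widetilde T_{\mathbf R}=2\sqrt{bNr}\,[\widetilde Q_{\mathbf R,1}\ \cdots\ \widetilde Q_{\mathbf R,k}]$. The leaf–hub submatrix of $Q-\widetilde Q$ has $kd$ columns, so

$$\frac1N\sum_{\mathbf R}\|T_{\mathbf R}-\widetilde T_{\mathbf R}\|_F^2\le4br\cdot kd\,\varepsilon^2\le\frac M8.$$

Call a leaf *good* if its squared error is at most $M/4$. At least half of the leaves are good.

For $a\in\mathbb C^{H\times k}$, let $Y(a)\in\mathbb C^{H\times kd}$ have $h$-th row $[a_{h1}(v_1^h)^*\ \cdots\ a_{hk}(v_k^h)^*]$. Define

$$\Phi(a)=Y(a)^*\big(I+Y(a)Y(a)^*\big)^{-1}Y(a).$$

Then $0\preceq\Phi(a)\preceq I$ and $\operatorname{tr}\Phi(a)\le H$.

Fix a good leaf, and let $a_{hi}=A^h_{\mathbf R,i}$. Then $\widetilde T_{\mathbf R}=[u^1_{\mathbf R}\ \cdots\ u^H_{\mathbf R}]\,Y(a)$. Let $\Pi$ be the orthogonal projection onto the range of $Y(a)^*$. Since $\widetilde T_{\mathbf R}(I-\Pi)=0$, we have $\|T_{\mathbf R}(I-\Pi)\|_F^2\le M/4$. Equivalently, $\operatorname{tr}(T_{\mathbf R}\Pi T_{\mathbf R}^\top)\ge3M/4$. Moreover, $\Phi(ta)\to\Pi$ as $t\to\infty$. Every good leaf therefore admits some $a$ with

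$$\operatorname{tr}\big(T_{\mathbf R}\Phi(a)T_{\mathbf R}^\top\big)\ge5M/8. \tag{10}$$

*Step 3: a net.* The real and imaginary parts of the entries of $\Phi(a)$ lie in $[-1,1]$. Each has the form $f(a)/\Delta(a)$, where $\Delta=\det(I+YY^*)>0$. Both $f$ and $\Delta$ are real polynomials of degree at most $2H$ in $2kH$ real variables.

Consider all polynomials $f-\tau\Delta$, where $\tau$ ranges over the multiples of $1/(16kd)$ in $[-1,1]$. There are $2(kd)^2(32kd+1)\ge2kH$ of them. Since $k,H\le d^2$, Fact 2 bounds the number of their sign patterns by $\exp(O(kH\log d))$.

If $a$ and $a'$ have the same pattern, the entries of $\Phi(a)$ and $\Phi(a')$ differ by at most $\sqrt2/(16kd)$. Hence $\|\Phi(a)-\Phi(a')\|\le1/8$. Choose one matrix $\Phi$ for each pattern, and call the resulting set $\mathcal N$. By Eq. 10, every good leaf satisfies $\operatorname{tr}(T_{\mathbf R}\Phi T_{\mathbf R}^\top)\ge M/2$ for some $\Phi\in\mathcal N$.

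*Step 4: a tail bound.* Fix $\Phi\in\mathcal N$ and choose a leaf uniformly. A row of $T_{\mathbf R}$ in group $\beta$ has independent signs on the $bd$ columns of the hubs of that group, and zeros elsewhere. Let $\Phi_\beta$ be the principal submatrix of $\Phi$ on those columns. Then

$$\operatorname{tr}(T_{\mathbf R}\Phi T_{\mathbf R}^\top)=\zeta^\top\Sigma\zeta,\qquad\Sigma=\bigoplus_\beta I_r\otimes\Re\Phi_\beta,$$

where $\zeta$ is uniform in $\{\pm1\}^M$. We have $0\preceq\Sigma\preceq I$. The column sets of distinct groups are disjoint, so $\operatorname{tr}\Sigma=r\operatorname{tr}\Phi\le rH$.

Let $g$ be an independent standard Gaussian vector. Using $\cosh t\le\mathrm e^{t^2/2}$, and $-\ln(1-t/2)\le t$ for $t\in[0,1]$, we obtain

$$\mathbb E\,\mathrm e^{\zeta^\top\Sigma\zeta/4}=\mathbb E\,\mathrm e^{\langle g,\Sigma^{1/2}\zeta\rangle/\sqrt2}\le\mathbb E\,\mathrm e^{g^\top\Sigma g/4}=\det(I-\Sigma/2)^{-1/2}\le\mathrm e^{rH/2}.$$

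By Markov's inequality, $\Pr[\zeta^\top\Sigma\zeta\ge M/2]\le\mathrm e^{rH/2-M/8}$.

*Step 5: conclusion.* A union bound gives $\frac12\le|\mathcal N|\,\mathrm e^{rH/2-M/8}$. Taking logarithms yields

$$bd^2=M\le C_1H(r+k\log d)\le3C_1H\sqrt{bd\log d}$$

for an absolute constant $C_1$. Since $\sqrt b\ge1/(8\varepsilon)$, Eq. 6 follows. This completes the proof of Theorem 1. □

**Remark (heads that mix channels).** This lower bound does not depend on the Kronecker structure in Eq. 4. Suppose $Q\otimes I_c$ is approximated by operators with blocks $A_{ij}U_iV_j^*$, for arbitrary $U_i,V_j\in\mathbb C^{dc\times c}$. Then $Y(a)$ has size $Hc\times kdc$, and the Frobenius bounds in Step 2 are multiplied by $c$. Replace $\Phi(a)$ by $1/c$ times its partial trace over the channels. The new matrix still lies between $0$ and $I$, has trace at most $H$, and satisfies Eq. 10. The degree in Step 3 becomes $2Hc$. Choosing $r$ with $\log(dc)$ in place of $\log d$ gives $H\ge c_0d^{3/2}/(\varepsilon\sqrt{\log(dc)})$ whenever $\log(dc)/d\le\varepsilon^2\le1/36$.

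### B.4 Shared heads and exact decompositions

**Proof of Proposition 1.** (a) Let $\eta=1/4-\varepsilon>0$, and let $\mathcal O$ be a finite $\eta$-net of $O(d)$ in operator norm. Take disjoint edges, one for each $O\in\mathcal O$, with restriction maps $I$ and $O$. Each matrix $O/2$ is then a block of $Q$.

Suppose a sum of fewer than $d^2$ shared heads is within $\varepsilon$ of $Q$. Its blocks lie in a proper subspace of $\mathbb C^{d\times d}$. Choose $Y$ of nuclear norm one such that $B\mapsto\operatorname{tr}(Y^\top B)$ vanishes on this subspace. Then $|\operatorname{tr}(Y^\top O)|\le2\varepsilon$ on $\mathcal O$, and hence $|\operatorname{tr}(Y^\top O)|\le2\varepsilon+\eta<1/2$ on all of $O(d)$.

However, one of $\Re Y$ and $\Im Y$ has nuclear norm at least $1/2$. An orthogonal polar factor $O$ of that matrix satisfies $|\operatorname{tr}(Y^\top O)|\ge1/2$, a contradiction.

(b) The upper bound is Eq. 3. Every matrix unit is half the difference of two signed permutation matrices. Hence $\mathbb C^{d\times d}$ has a basis $\mathcal O$ of $d^2$ real orthogonal matrices. On the complete bipartite graph $K_{k,k}$, assign some $O_{ij}\in\mathcal O$ to each edge. Use the restriction map $I$ at the left node $i$ and $O_{ij}$ at the right node $j$. Then $Q_{ij}=O_{ij}/(2k)$.

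Suppose every assignment has an exact decomposition with $H=d^2-1$ heads. Then $O_{ij}$ lies in $\mathcal L_{ij}=\operatorname{span}\{u_i^h(v_j^h)^*:h\le H\}$. Each set $\mathcal O\cap\mathcal L_{ij}$ has at most $H$ elements.

Whether $O\in\mathcal L_{ij}$ is determined by which minors vanish in the matrix whose columns are the vectorizations of $O$ and of the $u_i^h(v_j^h)^*$. The whole family $(\mathcal O\cap\mathcal L_{ij})_{i,j}$ is thus determined by the signs of $O_d(k^2)$ real polynomials of degree $O_d(1)$ in $4kdH$ variables. By Fact 2, there are at most $k^{O_d(k)}$ such families. Counting the assignments gives

$$(d^2)^{k^2}\le k^{O_d(k)}(d^2-1)^{k^2},$$

which is false for large $k$. □

**Proof of Proposition 2.** Fix an orientation with out-degrees at most $\alpha$. Let $\Omega_{ij}=Q_{ij}$ if this orientation contains $i\to j$, and let $\Omega_{ij}=0$ otherwise. Then $Q-\Omega-\Omega^*$ is block diagonal. By Lemma 1, each of $\Omega$ and $\Omega^*$ needs at most $\alpha d$ heads, and the block-diagonal part needs at most $d$.

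For the lower bound with $d\ge8$, apply Lemma 5 with $\varepsilon=0$ and $k=\min\{\lfloor d/2\rfloor,\alpha\}$, and orient every edge from its leaf to its hub. For $d<8$, a single edge suffices. □
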